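# Blind Downcoding of $k$-Anonymized Factor-Model Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A downcoding attack recovers detail that a $k$-anonymizer has hidden. Cohen (2022) gave such attacks against every minimal hierarchical $k$-anonymizer. They use a specially constructed hierarchy and a specially constructed distribution that the attacker knows. He asked when downcoding is possible in general.

We study this question for constant $k$ in a standard model of correlated data: discrete attributes driven by $r$ latent factors, with random Gaussian loadings and Gaussian noise. Our main result is a *blind* attack. It is given the release and a few scalar parameters of the model, but not the loadings, the latent distribution, or any raw record. Suppose there are $N$ records and $D=\omega(r\log^3N)$ attributes, $\Omega(\log N)\le r\le N^{1/5}$, and the latent distribution is bounded, anticoncentrated, and has no dominant direction. Then, for every hierarchy and every minimal $k$-anonymizer, the attack runs in polynomial time and reconstructs almost every record, up to that record's own noise. It also inverts microaggregation with classes of bounded size.

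We also study the limits of downcoding in this model. An attacker who knows the loadings needs only bounded latent vectors and $D=\omega(r+\log N)$. Given unlimited time, that attacker does not need minimality either: any row that keeps a constant fraction of its cells confines the latent vector to a constant number of small balls. Finally, for binary attributes with Gaussian factors and $D=\omega(\log N)$, we prove two impossibility results. Some minimal anonymizer defeats every attacker when $D=o(r)$, and some non-minimal anonymizer keeps a constant fraction of the cells yet defeats every blind attacker.

## 1 Introduction

A table is $k$-anonymous if each of its rows is identical to at least $k-1$ others [16]. The usual way to achieve this is to sort the records into small classes and publish one summary per class and attribute. The summary may be a node of a generalization hierarchy, a range, or an average. It says something about the values in the class, but not which values of different attributes belong to the same person.

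Cohen [8] showed that the hidden detail can sometimes be recovered, even when every attribute is treated as a quasi-identifier. His *downcoding* attacks apply to every hierarchical anonymizer that is *minimal*, meaning that no cell of its output can be refined without losing $k$-anonymity. He posed the characterization of such attacks as his main open question. Which distributions and hierarchies enable them, and when are they impossible?

**Motivation.** Two objections have been raised against downcoding. The first concerns the data. The attacks of [8] work for a distribution and a hierarchy that were designed together, and the attacker must know that distribution. Chhillar et al. [7] conclude that their relevance to other data is unclear.

The second concerns the mechanism. Domingo-Ferrer and Sánchez [10] argue that downcoding is peculiar to minimal generalization, and that suppression, averaging, and permutation within classes are not reversible.

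If both objections were right, downcoding would be an avoidable defect of one algorithm on unusual inputs. We show that it has a more ordinary cause. When many attributes depend on a smaller number of latent traits, their correlations determine how the values within a class fit together. The release itself reveals enough about those correlations to carry out the attack.

**Contributions.** We work with the probit factor model, a standard model for survey and test responses [2]. Each person has a latent vector in $\mathbb R^r$. Each attribute is a noisy, discretized linear function of that vector, whose coefficients are called *loadings*. The loadings are random Gaussians, all attributes use the same discretization, and $k$ is constant. We call the noiseless values of a record its *profile*.

First, we give a blind downcoding attack (Theorem 4.2). Assume that the latent distribution is regular (Definition 3.1), that $\Omega(\log N)\le r\le N^{1/5}$, and that $D=\omega(r\log^3N)$. From the release and a few scalars, the attack recovers all but a vanishing fraction of the profiles with vanishing error. It works against every minimal $k$-anonymizer and every hierarchy, including plain suppression of binary attributes. It also works against averaging, ranges, and permutation within published classes, for any rule that forms classes of bounded size. This is our main result.

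Second, we consider an attacker who knows the loadings, as is allowed in [8]. Now it suffices that the latent vectors are bounded and $D=\omega(r+\log N)$. Against the same mechanisms, this attacker recovers every profile (Theorem 4.3). Against an arbitrary generalization, minimal or not, it can narrow any row that keeps a constant fraction of its cells to a constant-size list of approximate candidates (Theorem 5.1). We do not claim that this last attack is efficient.

Third, we prove impossibility results for binary attributes with Gaussian factors and $D=\omega(\log N)$. If $D=o(r)$, some minimal anonymizer leaves every attacker no better off than tossing coins (Theorem 6.1). So the number of attributes our attacks need is optimal in this example, up to logarithmic factors in the blind case. There is also a non-minimal anonymizer that keeps a constant fraction of the cells and defeats every blind attacker (Theorem 6.2).

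In this model, then, an attacker can do without minimality or without the loadings, but in general not without both.

| | Loadings known | Loadings unknown |
|---|---|---|
| Minimal anonymizer | every profile (Thm. 4.3) | almost every profile (Thm. 4.2) |
| Any anonymizer keeping a constant fraction of each row | constant-size lists (Thm. 5.1) | can be impossible (Thm. 6.2) |

*Table 1: What can be recovered, under the hypotheses of the cited theorems.*

**Organization.** Section 2 discusses related work, and Section 3 defines the anonymizers and the data model. Section 4 presents the blind attack. Section 5 treats non-minimal anonymizers, Section 6 gives the impossibility results, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

Wong et al. [20] observed that an anonymizer's minimality leaks sensitive attributes. Cohen [8] used minimality to refine the generalized attributes themselves. When his attacks succeed, they make no errors. Ours guess an exact value for every cell and make some errors, so the two guarantees are formally incomparable.

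Chhillar et al. [7] attack the local recoding algorithm of the ARX package without distributional assumptions. They show experimentally that its greedy choices shrink the set of feasible records. Our attack assumes a data model, and in return provably reconstructs the table for a broad class of mechanisms.

The closest idea to ours is Kifer's de Finetti attack [13]. It learns correlations from a bucketized release and uses them to guess the assignment of a sensitive attribute within each bucket. Its evaluation is experimental. Kargupta et al. [12] and Huang et al. [11] use correlations to remove additive noise by spectral methods. Chen et al. [6] analyze InstaHide on Gaussian data by treating attributes as samples, as we do. Their recovery of private records relies on each record appearing in many mixtures, whereas ours appear in exactly one class. Aggarwal [1] showed that high dimension harms the utility of $k$-anonymity. We know of no earlier proof that a $k$-anonymous table can be reconstructed by an attacker who is not given the distribution's parameters.

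Our decoder adapts Vempala's method for learning convex sets under the Gaussian distribution [18], which looks for directions in which the positive examples have reduced variance. A similar statistic appears in [9]. Theorem 4.3 is mainly an application of that idea. The new difficulty in Theorem 4.2 is that the examples are hidden, and must be estimated from classes that the anonymizer chose after seeing the data. The proof of Theorem 5.1 uses Gaussian width in the spirit of one-bit compressed sensing [14].

## 3 Preliminaries

### 3.1 Notation

A dataset $\mathbf X$ has $N$ records $\mathbf x_n\in[T]^D$, where $[T]=\{1,\dots,T\}$ and $T\ge2$. A *generalized record* $\mathbf y=(y_1,\dots,y_D)$ has cells $y_d\subseteq[T]$. It *generalizes* $\mathbf x$ if $x_d\in y_d$ for all $d$. For generalized datasets, $\mathbf Y'\preceq\mathbf Y$ means cell-by-cell containment. We identify values with singletons.

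The following are constants throughout: $k\ge2$, $T$, thresholds $t_1<\dots<t_{T-1}$, a noise level $\sigma>0$, and an integer bound $K\ge2k$. Implied constants, and constants named $C$, may depend on them. Everything else may depend on $N$, which tends to infinity.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Phi$ for the standard normal distribution function. For symmetric matrices, $\preceq$ is the semidefinite order. "With high probability" means with probability $1-o(1)$. We count eigendecompositions and evaluations of $\Phi$ as polynomial-time operations.

### 3.2 $k$-anonymity

We follow [8] and treat every attribute as a quasi-identifier. A generalized dataset $\mathbf Y$ is *$k$-anonymous* if each row occurs at least $k$ times. A *hierarchy* is a tree of nested subsets of $[T]$, with root $[T]$ and the singletons as its leaves.

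A *hierarchical $k$-anonymizer* maps $\mathbf X$ to a $k$-anonymous $\mathbf Y\succeq\mathbf X$ whose cells are nodes of the hierarchy. It is *minimal* [8, 15] if there is never another such table $\mathbf Y'\ne\mathbf Y$ with $\mathbf X\preceq\mathbf Y'\preceq\mathbf Y$.

### 3.3 Factor models

Let $q(x)=1+|\{i:t_i\le x\}|$ and put $t=t_1$. Thus $q(x)=1$ exactly when $x<t$. Let $\mu$ be a distribution on $\mathbb R^r$. Independently draw

- *loadings* $w_1,\dots,w_D\sim\mathsf N(0,I_r)$, which form the rows of a matrix $W$;
- *latent vectors* $\theta_1,\dots,\theta_N\sim\mu$;
- *noise* $\xi_{n,d}\sim\mathsf N(0,1)$.

The dataset is
$$x_{n,d}=q(g_{n,d}+\sigma\xi_{n,d}),\qquad\text{where } g_{n,d}=\langle\theta_n,w_d\rangle .$$
The vector $(g_{n,d})_{d\in[D]}$ is the *profile* of record $n$. Given $W$, the records are i.i.d. Our probabilities include the draw of $W$, so the attacks succeed for most loading matrices.

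**Definition 3.1.** The distribution $\mu$ is *bounded* if $\Pr[\|\theta\|>K]=o(1/N)$. It is *regular* if it is bounded and satisfies the following.

- **(R1)** *No dominant direction.* $\mathbb E\langle\theta,v\rangle^4\le K/r^2$ for every unit vector $v$.
- **(R2)** *Anticoncentration.* For every $r\times a$ matrix $Q$ with orthonormal columns, every $y\in\mathbb R^a$ and every $\gamma>0$,
$$\Pr[\|Q^\top\theta-y\|\le\gamma]\le\big(K\gamma\sqrt{r/a}\big)^a .$$

When $r=\Omega(\log N)$, the Gaussian $\mathsf N(0,I_r/r)$ is regular for a suitable constant $K$. For (R2), multiply the maximum density of a projection by the volume of a ball. For the same reason, any bounded distribution satisfying (R1) becomes regular after convolution with $\mathsf N(0,\kappa^2I_r/r)$, for any constant $\kappa>0$. Thus regular distributions include mixtures of many tight clusters whose centers satisfy (R1).

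The *binary Gaussian model* is the case $T=2$, $t=0$, $\mu=\mathsf N(0,I_r/r)$ and $r=\Omega(\log N)$. Here the only possible generalization of a cell is suppression.

## 4 Blind downcoding attacks

### 4.1 Overview

The attack reads one bit from each class and attribute: whether every member of the class has the lowest value. For a set $c\subseteq[N]$, let
$$b_{c,d}=\mathbb I(x_{n,d}=1\text{ for all }n\in c).$$
For a fixed set $c$, this bit equals 1 with probability $F((g_{n,d})_{n\in c})$ over the noise, where
$$F(g_1,\dots,g_s)=\prod_{i=1}^s\Phi\Big(\frac{t-g_i}{\sigma}\Big).$$

Think of the attributes as samples. The bits of one class label the points $w_1,\dots,w_D$ by a noisy intersection of halfspaces, with one halfspace for each member. An attacker who knows the points can learn the halfspaces, and with them the members.

A blind attacker sees the labels but not the points. As a substitute, it uses the principal components of the bits of some randomly chosen *reference classes*. This faces two obstacles.

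First, the anonymizer chooses the classes, and could try to make their members cancel. But it has only $O(\log N)$ bits of freedom per class. When $r=\Omega(\log N)$, that is too little to erase a constant fraction of the latent directions.

Second, the bits are nonlinear in $w_d$, so some principal components may be spurious. We do not try to remove them. We show that, from the point of view of almost any one class, the nonlinear part of every component behaves like independent noise. Strict log-concavity of $F$ then forces the decoder to discard it.

### 4.2 Definition

**Definition 4.1 (Groupwise mechanism).** A mechanism is *groupwise* if, with high probability, one can read from its output in polynomial time a partition of the rows into classes of size at most $K$, together with the bits $b_{c,d}$ for every class $c$ and attribute $d$.

The partition may depend arbitrarily on the data, and even on $W$ and the latent vectors.

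**Claim 4.1.** *Let $\mu$ be bounded and $D=\omega(\log N)$. The following mechanisms are groupwise.*

1. *Every minimal hierarchical $k$-anonymizer, for every hierarchy.*
2. *Every mechanism that forms classes of size at most $K$ and replaces each value by the mean, the range, or the least common ancestor of that attribute's values in the class.*
3. *Every mechanism that forms and publishes such classes, and permutes each attribute within each class.*

The adversary outputs one estimated profile $\hat g_n$ for each member of each class. Its *error* on record $n$ is
$$\mathrm{err}(n)=\frac1D\sum_{d=1}^D\min\{1,|\hat g_{n,d}-g_{n,d}|\}.$$
The bits say nothing about the order of the members within a class. All of our guarantees therefore hold after a suitable reordering of the estimates within each class.

### 4.3 Groupwise mechanisms enable downcoding attacks

**Theorem 4.2 (Blind downcoding).** *Let $\mu$ be regular, $(\log N)/K\le r\le N^{1/5}$, and $D=\omega(r\log^3N)$. There is a randomized polynomial-time adversary, given only the release and the numbers $r,\sigma,t,K$, such that against every groupwise mechanism*
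$$\frac1N\sum_{n=1}^N\mathrm{err}(n)\to0\quad\text{in probability.}$$

**Theorem 4.3 (Known loadings).** *Let $\mu$ be bounded and $D=\omega(r+\log N)$. There is a polynomial-time adversary, given the release, $W$, and $\sigma,t,K$, such that against every groupwise mechanism $\max_n\mathrm{err}(n)\to0$ in probability.*

An adversary who knows the thresholds can turn the profiles into a table by setting $\hat x_{n,d}=q(\hat g_{n,d})$. Let $e_*=\Pr[q(g_{n,d})\ne x_{n,d}]$ be the error rate obtained from the true profiles.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.2, the expected fraction of cells with $\hat x_{n,d}\ne x_{n,d}$ is at most $e_*+o(1)$. The same holds for Theorem 4.3 if $\mu$ is regular and $r\to\infty$. In both cases $e_*\le2KT\sigma+o(1)$. In the binary Gaussian model, $e_*\to\arctan(\sigma)/\pi$.*

If the release is a generalization $\mathbf Y$, a guess that lies outside its cell is wrong, and moving it inside adds no errors. The result is a refinement of $\mathbf Y$ in which every cell is a leaf of the hierarchy.

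### 4.4 The adversary

Hats denote averages and covariances over the $D$ attributes. The adversary of Theorem 4.3 runs Algorithm 1 on each class with $u_d=w_d$. The adversary of Theorem 4.2 is Algorithm 2. If a step is undefined, the algorithms output zeros.

> **Algorithm 1: Decoding one class.**
>
> *Data:* features $u_1,\dots,u_D\in\mathbb R^p$, the bits $b_1,\dots,b_D$ of the class, and its size $s$.
>
> *Result:* $s$ profiles.
>
> 1. Compute $\hat\Delta=\widehat{\mathrm{Cov}}(u)-\widehat{\mathrm{Cov}}(u\mid b=1)$.
> 2. Take the span of the top $\min\{s,p\}$ eigenvectors of $\hat\Delta$. Fix a $(1/\log N)$-net of the ball of radius $2K$ in this span.
> 3. Among the $s\times p$ matrices $B$ whose rows lie in the net, let $\hat B$ minimize $\hat{\mathbb E}(b-F(Bu))^2$.
> 4. Output $\hat Bu_1,\dots,\hat Bu_D\in\mathbb R^s$.

> **Algorithm 2: The blind adversary.**
>
> *Data:* the classes and their bits.
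>
> *Result:* $N$ profiles.
>
> 1. Let $L=\lceil\log r\rceil$ and $m=rL$. Pick reference classes $c_1,\dots,c_m$ independently and uniformly. Let $\mathbf b_d=(b_{c_1,d},\dots,b_{c_m,d})$.
> 2. Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\widehat{\mathrm{Cov}}(\mathbf b)$ for all of its eigenvalues $\kappa_i\ge\sqrt L$.
> 3. Set $u_d=\big(\kappa_i^{-1/2}\langle v_i,\mathbf b_d-\hat{\mathbb E}\mathbf b\rangle\big)_{i\le p}$.
> 4. Run Algorithm 1 on every class with these features.

Step 3 of Algorithm 1 examines $(\log N)^{O(K^2)}$ matrices, so both algorithms run in polynomial time.

### 4.5 Example: Binary attributes

Take the binary Gaussian model with $\sigma=0.1$, $r=\lceil\log N\rceil$ and $D=\lceil\log^5N\rceil$. Split the records into consecutive blocks of five, and suppress every attribute on which a block disagrees. Asymptotically, $15/16$ of the cells are suppressed, and filling them in at random gets about 47% of the table wrong.

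The expected error rate of Algorithm 2 is asymptotically below 3.2%. The same bound holds if the blocks are instead chosen to minimize suppression, or to frustrate the attack.

## 5 Downcoding without minimality

An anonymizer can leave the scope of Section 4 by generalizing more than it has to. If the attacker knows the loadings, this gives only limited protection. Call a cell *informative* if it excludes the value $1$ or the value $T$. In a hierarchy of intervals, every cell other than the root is informative.

**Theorem 5.1.** *Let $\mu$ be bounded, $D=\omega(r+\log N)$, and let $\nu,\varepsilon\in(0,1)$ be constants. There is a computationally unbounded adversary that maps $W$ and a generalized record to a list of at most $(2/\nu)^{O(1/\varepsilon^2)}$ vectors, with the following guarantee. With high probability, for every $n$ and every generalization $\mathbf y$ of $\mathbf x_n$ with at least $\nu D$ informative cells, the list for $\mathbf y$ contains a vector within distance $\varepsilon$ of $\theta_n$.*

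The theorem makes no reference to a mechanism. It covers global recoding, randomized generalization and classes of any size, provided that the row stays informative.

A random member of the list is within $\varepsilon$ of $\theta_n$ with constant probability. For regular $\mu$, a guess made without the release succeeds with probability at most $(K\varepsilon)^r$, by (R2).

## 6 When downcoding is impossible

This section concerns the binary Gaussian model. The adversary outputs a table in $\{1,2\}^{N\times D}$. Given a matching of its rows to those of $\mathbf X$, score $+1$ for each suppressed cell that it gets right and $-1$ for each that it gets wrong. Its *advantage* is the score under the best matching, divided by $ND$. Advantage $o(1)$ means that it does asymptotically no better than tossing coins.

**Theorem 6.1 (Too few attributes).** *In the binary Gaussian model, let $D=\omega(\log N)$ and $D=o(r)$. There is a minimal hierarchical $k$-anonymizer against which every adversary, even an unbounded one that knows $W$, has advantage at most $o(1)$ with high probability.*

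Together with Theorem 4.3, this locates the transition at $D=\Theta(r)$ in this model.

**Theorem 6.2 (Neither minimality nor loadings).** *In the binary Gaussian model, let $D=\omega(\log N)$. There are a constant $\nu>0$ and a randomized hierarchical $k$-anonymizer, not necessarily efficient, with the following properties. With high probability, every row keeps at least $\nu D$ unsuppressed cells. Every adversary that sees only the release has advantage at most $o(1)$ with high probability, even if it is unbounded and knows the model and the mechanism.*

The anonymizer suppresses extra cells in such a way that the release no longer distinguishes $w_d$ from $-w_d$. This shows that Theorem 4.2 needs some hypothesis on the mechanism. It is not a recommended defense: when $D=\omega(r)$, Theorem 5.1 applies to the same release as soon as $W$ becomes known.

## 7 Conclusions

In regular factor models with enough attributes, downcoding needs no tailored hierarchy and no knowledge of the loadings. Averaging discrete attributes over small classes does not prevent it. The attack does not attach names to the records it recovers, so it does not contradict the $1/k$ bound on linking a person to a particular published row. It shows that this bound is compatible with reconstruction of almost the whole table, up to noise.

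The results are asymptotic. Our decoding bound comes from a compactness argument and is not explicit. In the example of Section 4.5, only about a $2^{-k}$ fraction of the bits equal 1, so this attack should not be expected to scale to large $k$. We have run no experiments.

Several questions remain. Can the blind attack handle a few dominant factors, or non-Gaussian loadings? Can the lists of Theorem 5.1 be computed efficiently? We also leave open Cohen's questions about testing for vulnerability and about downcoding real releases.

## A Deferred Proofs

### A.1 Conventions and tools

Unless stated otherwise, we condition on latent vectors that all have norm at most $K$. For bounded $\mu$ this holds with high probability.

A *column* is a pair $(w,\xi)\sim\mathsf N(0,I_r)\otimes\mathsf N(0,I_N)$. The $D$ attributes come from independent columns. For a function of a column, $\hat{\mathbb E}$ is its average over these $D$ columns, and $\mathbb E$ is its expectation on a fresh column. Coefficients and classes chosen from the data are held fixed under $\mathbb E$.

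For a set $c$ of size at most $K$, let $\Theta_c$ be the matrix with rows $\theta_n$, $n\in c$. Let $P_c$ be the orthogonal projection onto their span. Viewing the bit $b_c$ as a function of a column,
$$\mathbb E[b_c\mid w]=F(\Theta_cw),\qquad \mathbb Eb_c=\Omega(1).$$
The function $F$ and its first two derivatives are bounded, and $\partial_iF<0$. Write $F(g)=\exp(-\sum_i\psi(g_i))$, where $\psi(x)=-\log\Phi((t-x)/\sigma)$. The function $\psi$ is real analytic, and $\psi''>0$ everywhere.

Let $\|\cdot\|_{\rm sg}$ denote the sub-Gaussian norm. Besides the Hoeffding and Bernstein inequalities and volume bounds for nets, we use the following standard results.

- *Gaussian inequalities* [3]. For standard Gaussian $w$, the Poincaré inequality states $\mathrm{Var}f(w)\le\mathbb E\|\nabla f(w)\|^2$. If $f$ is $\lambda$-Lipschitz, each tail of $f-\mathbb Ef$ beyond $x$ has probability at most $e^{-x^2/2\lambda^2}$.
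- *Brascamp–Lieb* [4]. A vector with density proportional to $e^{-V}$, where $\nabla^2V\succ0$, has covariance at most $\mathbb E(\nabla^2V)^{-1}$.
- *Matrix Chernoff* [17]. Let $S$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $R$. For $x\ge e\|\mathbb ES\|$, we have $\Pr[\|S\|\ge x]\le r(e\|\mathbb ES\|/x)^{x/R}$.
- *Dudley* [19]. Let a process satisfy $\|Z_f-Z_{f'}\|_{\rm sg}\le d(f,f')$ on a space with covering numbers $\mathcal N(\epsilon)$. With probability at least $1-2e^{-x^2}$, its oscillation is $O\big(\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+x\cdot\mathrm{diam}\big)$.
- *Sudakov* [19]. If $\ell$ vectors $\theta^{(i)}$ are pairwise at distance at least $\varepsilon$, then $\mathbb E\max_i\langle\theta^{(i)},w\rangle=\Omega(\varepsilon\sqrt{\log\ell})$.
- *VC bound* [3, 19]. For a family of events of VC dimension $v$, with probability at least $1-e^{-2Dx^2}$ all empirical frequencies are within $O(\sqrt{v/D})+x$ of their probabilities.

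The next claim lets us handle classes and features that depend on the data.

**Claim A.1 (Uniform convergence).** *Let $1\le h\le D$, $R\ge1$ and $s\le K$. Fix at most $e^h$ pairs $(V,b)$, where $V$ is a linear space of dimension at most $h$ of sub-Gaussian functions of a column, and $b$ is a $\{0,1\}$-valued function of a column. Fix an $O(1)$-Lipschitz function $\phi:\{0,1\}\times\mathbb R^{2s}\to[0,1]$. With probability $1-O(e^{-h})$, the following holds for every pair and all $f_1,\dots,f_{2s}\in V$ with $\|f_i\|_{\rm sg}\le R$. On each of the functions*
$$f_1f_2,\qquad bf_1f_2,\qquad \phi(b,f_1,\dots,f_{2s}),$$
*$\hat{\mathbb E}$ and $\mathbb E$ differ by $O(R^2\sqrt{h/D})$.*

*Proof.* It suffices to obtain failure probability $O(e^{-2h})$ for one pair.

The first two deviations are bilinear in $(f_1,f_2)$. Up to a factor of 2, their supremum over the unit ball of $(V,\|\cdot\|_{\rm sg})$ is attained on a $1/4$-net, which has at most $9^h$ points. Products of sub-Gaussian variables are subexponential. Bernstein's inequality and a union bound over the net give deviation $O(\sqrt{h/D})$. Now rescale by $R^2$.

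The third deviation is a process whose increments have sub-Gaussian norm $O(D^{-1/2}\max_i\|f_i-f_i'\|_{\rm sg})$. In the norm $\max_i\|f_i\|_{\rm sg}$, its index set has $\epsilon$-nets of size $(3R/\epsilon)^{2sh}$ for $\epsilon\le R$. Dudley's bound with $x=\sqrt{2h}$ gives oscillation $O(R\sqrt{h/D})$. Hoeffding's inequality bounds the value at $f_1=\dots=f_{2s}=0$. ∎

### A.2 Proof of Claim 4.1

Call $\mathbf X$ *separated* if, for every set $c$ of size at most $K$ and every $n\notin c$, some attribute $d$ has $b_{c,d}=1$ and $x_{n,d}\ne1$.

Fix $c$ and $n$. With constant probability, the relevant profile values in a column are all bounded by a constant. The noise then produces the required pattern with constant probability. A union bound shows that $\mathbf X$ fails to be separated with probability at most $N^{O(1)}e^{-\Omega(D)}=o(1)$. Assume that it is separated.

For item 1, take the classes to be the maximal sets of identical rows. If the cell of class $c$ at attribute $d$ is $\{1\}$, then $b_{c,d}=1$. Conversely, suppose $b_{c,d}=1$. Replacing that cell by $\{1\}$ throughout the class preserves correctness and $k$-anonymity. By minimality, the cell was already $\{1\}$.

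Suppose a class has at least $2k$ rows. Choose a set $c$ of $k$ of them and a further member $n$, and take $d$ from the definition of separation. The class's cell at $d$ strictly contains $\{1\}$. Refining it to $\{1\}$ on the rows of $c$ leaves at least $k$ rows in each part, which contradicts minimality. So all classes have fewer than $2k\le K$ rows.

For item 2, the summary equals $1$ or $\{1\}$ exactly when $b_{c,d}=1$. By separation, different classes have different rows, so the partition can be read off. Item 3 is immediate. ∎

### A.3 Decoding one class

Fix a class of size $s\le K$. Abbreviate $\Theta=\Theta_c$, $P=P_c$ and $b=b_c$, and let $g=\Theta w$. The latent vectors of the class need not be linearly independent.

**Claim A.2 (Variance drop).** *The matrix $\Gamma=I-\mathrm{Cov}(w\mid b=1)$ satisfies $\Gamma=P\Gamma P$ and $\Gamma\succeq\Theta^\top\Theta/C$.*

*Proof.* The first statement holds because $(I-P)w$ is independent of $(Pw,b)$.

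Given $b=1$, the vector $w$ has density proportional to $e^{-V}$, where
$$\nabla^2V=I+\sum_i\psi''(g_i)\theta_i\theta_i^\top\succeq I.$$
For a large constant $R$, the event $\|g\|\le R$ has conditional probability at least $\Pr[\|g\|\le R,\ b=1]=\Omega(1)$. On this event $\nabla^2V\succeq I+\Omega(1)\Theta^\top\Theta$. Since $\|\Theta\|=O(1)$, this gives $(\nabla^2V)^{-1}\preceq I-\Omega(1)\Theta^\top\Theta$. Outside the event the inverse is at most $I$. Now apply Brascamp–Lieb. ∎

**Claim A.3 (Identifiability).** *Let $A,A'$ be $s\times a$ matrices and $h\sim\mathsf N(0,I_a)$. Let $z\in\mathbb R^s$ have mean zero and be independent of $h$. If $F(A'h+z)=F(Ah)$ almost surely, then $z=0$ almost surely, and $A'=\pi A$ for a permutation matrix $\pi$.*

*Proof.* By independence and continuity, for almost every $z$ the identity holds at every $h$. At $h=0$ it reads $\sum_i\psi(z_i)=s\psi(0)$. We have $\psi(x)\ge\psi(0)+\psi'(0)x$, with equality only at $x=0$. Taking expectations gives $z=0$ almost surely.

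Fix $h$, and let $\alpha=Ah$ and $\alpha'=A'h$. Then $\sum_i\psi(x\alpha_i)=\sum_i\psi(x\alpha_i')$ for all real $x$. Differentiating at $x=0$,
$$\sum_i\alpha_i^j=\sum_i(\alpha_i')^j\qquad\text{whenever }\psi^{(j)}(0)\ne0.\tag{1}$$

As $x\to+\infty$, we have $\psi(-x)\to0$ and $\psi(x)=(x-t)^2/2\sigma^2+\log x+O(1)$. Because of the logarithm, neither the even part nor the odd part of $\psi$ is a polynomial. By analyticity, (1) therefore holds for infinitely many even $j$ and infinitely many odd $j$.

Let $\chi(x)$ be the multiplicity of $x$ in $\alpha$ minus its multiplicity in $\alpha'$. Suppose $\chi\not\equiv0$, and take $x$ of largest modulus with $\chi(x)\ne0$. Since $\chi$ sums to zero, $x\ne0$. Divide (1) by $x^j$ and let $j\to\infty$ through each parity. This gives $\chi(x)+\chi(-x)=0$ and $\chi(x)-\chi(-x)=0$, a contradiction.

So $A'h$ is a permutation of $Ah$ for every $h$. The finitely many subspaces $\ker(A'-\pi A)$ cover $\mathbb R^a$, and hence one of them equals $\mathbb R^a$. ∎

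We now state what the decoder needs from its features.

**Definition A.1.** A function $u$ from columns to $\mathbb R^p$ is *$\eta$-good* for the class if the following hold.

- **(G1)** $u=Jw+z+\rho$, where $J=JP$ is a matrix, $z$ is a mean-zero function of $(I-P)w$, and $\|\mathbb E\rho\rho^\top\|\le\eta^2$.
- **(G2)** $\|\mathbb Euu^\top-I\|\le\eta$.
- **(G3)** $\mathbb E\|B_*u-g\|^2\le\eta^2$ for some matrix $B_*$.
- **(G4)** $\hat{\mathbb E}$ and $\mathbb E$ differ by at most $\eta$ on each of the following functions:
  - $f_1f_2$ and $bf_1f_2$, where each $f_i$ is either $1$ or $\langle\beta,u\rangle$ with $\|\beta\|\le1$;
  - $(b-F(Bu))^2$ and $\min\{1,\|Bu-\pi g\|\}$, where the rows of $B$ have norm at most $2K$ and $\pi$ is a permutation matrix.

**Claim A.4 (Decoding).** *For every $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and the constants, with the following property. If $u$ is $\eta$-good and $1/\log N\le\eta$, then Algorithm 1 satisfies $\hat{\mathbb E}\min\{1,\|\hat Bu-\pi g\|\}\le\varepsilon$ for some permutation matrix $\pi$.*

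*Proof.* Take $\eta$ small and put $\tilde u=Jw+z$. By (G1) and (G2),
$$JJ^\top+\mathbb Ezz^\top=\mathbb E\tilde u\tilde u^\top\preceq2I.$$

**The net contains a good candidate.** Since $z$ is independent of $(Jw,b)$,
$$\mathrm{Cov}(\tilde u)-\mathrm{Cov}(\tilde u\mid b=1)=J\Gamma J^\top.$$
By (G1), (G4) and $\mathbb Eb=\Omega(1)$, it follows that $\|\hat\Delta-J\Gamma J^\top\|=O(\eta)$. The matrix $J\Gamma J^\top$ is positive semidefinite of rank at most $s$. Hence every eigenvalue of $\hat\Delta$ after the first $s$ is $O(\eta)$.

Let $\beta$ be the $i$th row of $B_*$. By (G2) and (G3), $\|\beta\|\le2K$. Let $\zeta$ be the component of $\beta$ orthogonal to the span chosen in step 2. Then $\zeta^\top\hat\Delta\zeta=O(\eta)$, so Claim A.2 gives $\|\Theta J^\top\zeta\|^2=O(\eta)$. Using (G2), and then (G1) and (G3),
$$\|\zeta\|^2=\langle\zeta,\beta\rangle=\mathbb E[\langle\zeta,u\rangle\langle\beta,u\rangle]+O(\eta)=\mathbb E[\langle\zeta,\tilde u\rangle g_i]+O(\eta).$$
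The last expectation equals $\langle J^\top\zeta,\theta_i\rangle$, which is $O(\sqrt\eta)$. Thus some candidate $B$ in step 3 is within $O(\eta^{1/4})$ of $B_*$. It satisfies $\mathbb E\|B\tilde u-g\|^2=O(\sqrt\eta)$.

**The chosen matrix fits $F(g)$.** The vector $\tilde u$ is a function of $w$, and $\mathbb E[b\mid w]=F(g)$. By (G4), (G1) and the Lipschitz property of $F$, every candidate $B$ satisfies
$$\hat{\mathbb E}(b-F(Bu))^2=\mathbb E(b-F(g))^2+\mathbb E(F(g)-F(B\tilde u))^2+O(\eta).$$
Comparing $\hat B$ with the good candidate gives
$$\mathbb E\big(F(g)-F(\hat B\tilde u)\big)^2=O(\sqrt\eta).\tag{2}$$

**A good fit identifies the class.** Let $h\sim\mathsf N(0,I_a)$ be the coordinates of $Pw$ in an orthonormal basis of the range of $P$, so $a\le s$. Then $g=Ah$ and $\hat B\tilde u=A'h+z'$, where $A,A'$ are $s\times a$ matrices of bounded norm. The vector $z'=\hat Bz\in\mathbb R^s$ is independent of $h$, with mean zero and bounded second moment. None of these bounds depends on $r$ or $p$.

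Suppose the claim fails for some $\varepsilon$ along a sequence of instances with $\eta\to0$. Pass to a subsequence on which $s$ and $a$ are constant, $A$ and $A'$ converge, and $z'$ converges in distribution. The limit of $z'$ has mean zero, because the second moments are bounded. By (2) and the bounded continuity of $F$, the limits satisfy the hypothesis of Claim A.3.

Hence $z'\to0$ in probability, and $A'-\pi A\to0$ for some $\pi$. It follows that $\mathbb E\min\{1,\|\hat B\tilde u-\pi g\|\}\to0$. By (G1) we may replace $\tilde u$ with $u$, and by (G4) we may replace $\mathbb E$ with $\hat{\mathbb E}$. This is a contradiction. ∎

### A.4 Proof of Theorem 4.3

Take $u=w$. For any class, (G1)–(G3) hold exactly, with $J=P$, $z=(I-P)w$, $\rho=0$ and $B_*=\Theta$.

Apply Claim A.1 to the pairs $(V,b_c)$, where $V$ is the space of affine functions of $w$ and $c$ ranges over all sets of size at most $K$. Here $R=O(1)$ and $h=\Theta(r+\log N)=o(D)$. With high probability, (G4) holds with $\eta=o(1)$ for all these sets at once. Claim A.4 then applies to every class, whichever partition the mechanism chooses. ∎

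### A.5 Proof of Theorem 4.2

We show that the features of Algorithm 2 are $o(1)$-good for almost every class. Note that $r\to\infty$ and $L\to\infty$.

The linear part of the bit $b_c$ has coefficient vector $\lambda_c=\mathbb E[b_cw]$. Gaussian integration by parts gives
$$\lambda_c=\sum_{n\in c}\tau_n\theta_n,\qquad \tau_n=\mathbb E\,\partial_nF(\Theta_cw),\qquad 1/C\le|\tau_n|\le C.\tag{3}$$
The lower bound holds because $\partial_nF$ is negative and continuous, and $\Theta_cw$ lies in a fixed compact set with constant probability.

The next claim shows that no choice of classes can hide many latent directions.

**Claim A.5.** *For every constant $\epsilon\in(0,1)$ there is a constant $\delta>0$ such that the following holds with high probability over the latent vectors. For all disjoint nonempty sets $c_1,\dots,c_m$ of size at most $K$, the matrix $\sum_j\lambda_{c_j}\lambda_{c_j}^\top$ has at most $\epsilon r$ eigenvalues below $\delta L$.*

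*Proof.* Let $a=\lceil\epsilon r\rceil$, $m'=\lceil m/2\rceil$, and $\gamma=\sqrt{2\delta}<1$. Suppose that all latent vectors have norm at most $K$ and that the conclusion fails. Then some $r\times a$ matrix $Q$ with orthonormal columns satisfies
$$\sum_j\|Q^\top\lambda_{c_j}\|^2\le a\delta L\le\delta m.$$
So $m'$ of the sets have $\|Q^\top\lambda_{c_j}\|\le\gamma$.

Round $Q$ to an element $Q'$ of a fixed $\gamma$-net of such matrices in operator norm. The net can be chosen with at most $(3/\gamma)^{ra}$ elements. Round each coefficient in (3) to a value $\tau'_n$ in a fixed $\gamma$-net of $\{\tau:1/C\le|\tau|\le C\}$. Each of the $m'$ sets then satisfies
$$\Big\|Q'^\top\sum_{n\in c_j}\tau'_n\theta_n\Big\|=O(\gamma).\tag{4}$$

Now fix $Q'$, the $m'$ sets and the rounded coefficients, and draw the latent vectors from $\mu$. In each set, condition on all members but one and apply (R2). The sets are disjoint, so (4) holds for all of them with probability at most $(C\gamma/\sqrt\epsilon)^{am'}$.

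There are at most $(3/\gamma)^{ra}(CN/\gamma)^{Km'}$ choices. For fixed $\gamma$ and large $N$, this is at most $(2e^{K^2/\epsilon})^{am'}$, because $r/m'\to0$, $a\to\infty$ and $\log N\le Ka/\epsilon$. If $\gamma$ is a small enough constant, the union bound is at most $2^{-am'}=o(1)$. ∎

**The reference classes.** Consider the average over $n$ of the tensors $\theta_n^{\otimes4}\mathbb I(\|\theta_n\|\le K)$. Its expected squared Frobenius distance from its mean is at most $K^8/N=o(r^{-4})$. By (R1) and Cauchy–Schwarz, with high probability every unit vector $v$ satisfies
$$\frac1N\sum_n\langle\theta_n,v\rangle^4=O(r^{-2}),\qquad\frac1N\sum_n\langle\theta_n,v\rangle^2=O(r^{-1}).\tag{5}$$

Fix the data and the partition. There are at least $N/K$ classes. By (5), a uniformly random class $c$ has $\mathbb E_c\|\Theta_cv\|^4=O(r^{-2})$ and $\mathbb E_c\|\Theta_cv\|^2=O(r^{-1})$ for every unit $v$.

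Write $\Theta_j,b_j,\lambda_j$ for the quantities associated with the reference class $c_j$, and stack the $\Theta_j$ into a matrix $\Theta_{\rm ref}$. With high probability over the adversary's choices, the following hold.

1. The reference classes are distinct. This is because $m^2=o(N)$.
2. $\|\Theta_{\rm ref}\|^2=O(L)$. Apply the matrix Chernoff bound to $\sum_j\Theta_j^\top\Theta_j$. Its mean has norm $O(m/r)=O(L)$, its summands have norm $O(1)$, and $L\ge\log r$.
3. $\sum_{j\ne j'}\|\Theta_j\Theta_{j'}^\top\|_F^4\le L^3$. The expectation is $O(m^2/r^2)=O(L^2)$, so this follows from Markov's inequality.
4. All but an $o(1)$ fraction of the classes $c$ satisfy
$$\max_j\|\Theta_jP_c\|^2\le L/\sqrt r.\tag{6}$$
For fixed $c$, the expectation of $\sum_j\|\Theta_jP_c\|^4$ is $O(L/r)$. So (6) fails with probability $O(1/L)$, and Markov's inequality bounds the fraction of failures.

Assume these four properties from now on.

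**Conditions (G2) and (G4).** For $\alpha\in\mathbb R^m$, let $f_\alpha=\sum_j\alpha_j(b_j-\mathbb Eb_j)$. Split it into a noise part and a smooth part:
$$f_\alpha=\sum_j\alpha_j\big(b_j-F(\Theta_jw)\big)+S_\alpha(w),\qquad S_\alpha(w)=\sum_j\alpha_j\big(F(\Theta_jw)-\mathbb Eb_j\big).\tag{7}$$
Given $w$, the terms of the noise part are independent and centered, because the reference classes are disjoint. That part therefore has sub-Gaussian norm $O(\|\alpha\|)$. The smooth part has mean zero and Lipschitz constant $O(\|\Theta_{\rm ref}\|\,\|\alpha\|)$. Hence
$$\|f_\alpha\|_{\rm sg}=O(\sqrt L\,\|\alpha\|).\tag{8}$$

Apply Claim A.1 to all possible choices of sets $c,c_1,\dots,c_m$ of size at most $K$. For each choice, take $b=b_c$, and let $V$ be spanned by $1$, the $b_{c_j}$, and the coordinates of $\Theta_cw$. This collection depends only on the latent vectors, so it covers every partition and every choice of the adversary. With $h=\Theta(m\log N)$ and $R=\Theta(L^{1/4})$, the deviations are
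$$O\big(L\sqrt{r\log N/D}\big)=o(1).\tag{9}$$

For a unit vector $\beta$, the definition of $u$ gives
$$\langle\beta,u\rangle=f_\alpha-\hat{\mathbb E}f_\alpha,\qquad \alpha=\sum_i\beta_i\kappa_i^{-1/2}v_i,\qquad\|\alpha\|^2\le L^{-1/2}.\tag{10}$$
By (8) and (9), $\hat{\mathbb E}f_\alpha=o(1)$, and $\langle\beta,u\rangle$ has sub-Gaussian norm $O(L^{1/4})$. So (G4) holds for every class with $\eta=o(1)$. Since $\hat{\mathbb E}uu^\top=I$ by construction, (G2) follows.

**Condition (G1).** Fix a class satisfying (6), and let $P$ be its projection. Take a unit vector $\beta$, with $\alpha$ as in (10). Define
$$\bar\lambda=P\,\mathbb E\nabla S_\alpha,\qquad \tilde S=S_\alpha-\langle\bar\lambda,w\rangle,\qquad z_\beta=\mathbb E[\tilde S\mid(I-P)w].$$
Let $v$ range over an orthonormal basis of the range of $P$. Apply the Poincaré inequality first in the variable $Pw$, and then to each directional derivative:
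$$\mathbb E(\tilde S-z_\beta)^2\le\mathbb E\|P\nabla\tilde S\|^2=\sum_v\mathrm{Var}(\partial_vS_\alpha)\le\sum_v\mathbb E\|(\nabla^2S_\alpha)v\|^2.$$
The vector $(\nabla^2S_\alpha)v$ is $\Theta_{\rm ref}^\top$ applied to the concatenation of the vectors $\alpha_j\nabla^2F(\Theta_jw)\Theta_jv$. By (6) and (10),
$$\|(\nabla^2S_\alpha)v\|^2\le O(L)\,\|\alpha\|^2\max_j\|\Theta_jv\|^2=O(L^{3/2}/\sqrt r)=o(1).$$

The noise part in (7) has second moment at most $\|\alpha\|^2=o(1)$, and $\hat{\mathbb E}f_\alpha=o(1)$. Altogether,
$$\langle\beta,u\rangle=\langle\bar\lambda,w\rangle+z_\beta+\rho_\beta,\qquad\mathbb E\rho_\beta^2=o(1),$$
uniformly over unit $\beta$ and over classes satisfying (6). All three terms extend linearly in $\beta$. Moreover, $\bar\lambda$ lies in the range of $P$, and $z_\beta$ is a mean-zero function of $(I-P)w$. This is (G1) with $\eta=o(1)$.

**Condition (G3).** Let $\Xi$ be the covariance matrix of the residuals $b_j-\mathbb Eb_j-\langle\lambda_j,w\rangle$. These residuals are uncorrelated with $w$, so $\Xi_{jj}\le1$.

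To bound $\Xi_{jj'}$ for $j\ne j'$, put $F_j(w)=F(\Theta_jw)$. Let $w^x$ be a standard Gaussian vector with cross-covariance $xI$ with $w$, and define $\varphi(x)=\mathbb E[F_j(w)F_{j'}(w^x)]$ for $x\in[0,1]$. Gaussian integration by parts gives $\varphi'(0)=\langle\lambda_j,\lambda_{j'}\rangle$ and
$$\varphi''(x)=\mathbb E\,\mathrm{tr}\big(\nabla^2F_j(w)\,\nabla^2F_{j'}(w^x)\big)=O(\|\Theta_j\Theta_{j'}^\top\|_F^2).$$
Since the two classes are disjoint, $\Xi_{jj'}=\varphi(1)-\varphi(0)-\varphi'(0)$. By Taylor's theorem and property 3, the off-diagonal part of $\Xi$ has Frobenius norm $O(L^{3/2})$.

Fix $\epsilon\in(0,1)$, and take $\delta$ from Claim A.5. Let $\Lambda$ be the $m\times r$ matrix with rows $\lambda_j$. Let $\Pi$ project onto the eigenvectors of $\Lambda^\top\Lambda$ with eigenvalue below $\delta L$, so that $\mathrm{tr}\,\Pi\le\epsilon r$. Using the pseudoinverse, define
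$$G=\Lambda(\Lambda^\top\Lambda)^+(I-\Pi).$$
Then $\Lambda^\top G=I-\Pi$ and $\|G\|^2\le1/(\delta L)$. For any $\theta$, the choice $\alpha=G\theta$ gives
$$\mathbb E(f_\alpha-\langle\theta,w\rangle)^2=\theta^\top(\Pi+G^\top\Xi G)\theta.$$

Average this over $\theta_1,\dots,\theta_N$. By (5), the average is at most $O(1/r)\cdot\mathrm{tr}(\Pi+G^\top\Xi G)$. Since $G$ has rank at most $r$, separating the diagonal of $\Xi$ from the rest gives
$$\mathrm{tr}(G^\top\Xi G)\le\|G\|_F^2+O(L^{3/2})\|GG^\top\|_F\le\frac r{\delta L}+O\Big(\frac{\sqrt{Lr}}{\delta}\Big)=o(r).$$
So the average error is $O(\epsilon)+o(1)$, with an implied constant independent of $\epsilon$.

It remains to replace $f_\alpha$ by a linear function of $u$. For $\alpha=G\theta_n$, write $\alpha=\alpha'+\alpha''$, where $\alpha'$ is the projection of $\alpha$ onto the span of $v_1,\dots,v_p$. Then $f_{\alpha'}-\hat{\mathbb E}f_{\alpha'}$ is a linear function of $u$. By the eigenvalue threshold, the empirical variance of $f_{\alpha''}$ is at most
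$$\sqrt L\,\|\alpha\|^2=O\big(1/(\delta\sqrt L)\big)=o(1).$$
By (8), both $f_{\alpha'}$ and $f_{\alpha''}$ have sub-Gaussian norm $O(\delta^{-1/2})$, which is at most $R$ for large $N$. So (9) gives $\hat{\mathbb E}f_{\alpha'}=o(1)$ and $\mathbb Ef_{\alpha''}^2=o(1)$, uniformly in $n$. Since $\epsilon$ was arbitrary,
$$\frac1N\sum_n\min_\beta\mathbb E\big(\langle\beta,u\rangle-\langle\theta_n,w\rangle\big)^2\to0\quad\text{in probability.}$$
Classes have bounded size. By Markov's inequality, (G3) therefore holds with $\eta=o(1)$ for all but an $o(1)$ fraction of them.

**Conclusion.** With high probability, $u$ is $o(1)$-good for all but an $o(1)$ fraction of the classes. By Claim A.4, the members of these classes have error $o(1)$. The remaining classes contain $o(N)$ records, each with error at most 1. ∎

### A.6 Proof of Corollary 4.4

By (R2) with $a=r$, we have $\|\theta\|\ge1/(2K)$ except with probability $2^{-r}$. Given such a $\theta$, a profile value has density at most $K$. So it lies within $x$ of a threshold with probability at most $2KTx+o(1)$.

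For fixed $x>0$, the expected fraction of cells with $|\hat g_{n,d}-g_{n,d}|>x$ is $o(1)$. Letting $x\to0$ shows that $q(\hat g_{n,d})=q(g_{n,d})$ on all but an expected $o(1)$ fraction of the cells. This proves the first bound.

Taking $x=\sigma|\xi_{n,d}|$ and averaging gives $e_*\le2KT\sigma+o(1)$. In the binary Gaussian model, given $\theta$, the noise changes the sign of a profile value with probability $\arctan(\sigma/\|\theta\|)/\pi$. Finally, $\|\theta\|\to1$ in probability. ∎

### A.7 Proof of Theorem 5.1

At least $\nu D/2$ cells exclude $T$, or at least $\nu D/2$ cells exclude $1$. The adversary can see which case holds. We treat the first, as the second follows by reversing all signs.

Let $S=\{d:T\notin y_d\}$. Choose $x$ with $\Phi(-x)=\nu/8$, and put $\tau=t_{T-1}+\sigma x$. Since $\mathbf y$ generalizes $\mathbf x_n$,
$$d\in S\ \text{ and }\ \langle\theta_n,w_d\rangle>\tau\quad\Longrightarrow\quad\xi_{n,d}<-x.\tag{11}$$

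Let $\ell=\lceil(2/\nu)^{C/\varepsilon^2}\rceil$ for a large constant $C$. Let $\mathcal P$ be the family of intersections of at most $\ell$ open or closed halfspaces in $\mathbb R^r$. For fixed $\ell$, its VC dimension is $O(r)$. By the VC bound and a union bound over $n$, with high probability every $\Omega\in\mathcal P$ and every $n$ satisfy
$$\widehat{\Pr}[w\in\Omega]\le\Pr[w\in\Omega]+\frac\nu{16},\qquad\widehat{\Pr}[w\in\Omega,\ \xi_n<-x]\le\frac\nu8\Pr[w\in\Omega]+\frac\nu{16\ell}.\tag{12}$$
This event does not depend on $\mathbf y$.

**The adversary.** Call $\theta$ *consistent* if $\|\theta\|\le K$ and every $\Omega\in\mathcal P$ contained in $\{w:\langle\theta,w\rangle>\tau\}$ satisfies
$$\frac{|\{d\in S:w_d\in\Omega\}|}D\le\frac\nu8\Pr[w\in\Omega]+\frac\nu{16\ell}.$$
Consistency depends only on $W$ and $\mathbf y$. The adversary greedily collects consistent vectors at pairwise distance more than $\varepsilon$. It stops when it has $\ell$ of them or when none can be added.

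**Analysis.** By (11) and (12), $\theta_n$ is consistent. So it suffices to show that the adversary cannot find $\ell$ vectors. Suppose it finds $\theta^{(1)},\dots,\theta^{(\ell)}$.

Let $\Omega_i$ be the set of $w$ for which $i$ is the first index with $\langle\theta^{(i)},w\rangle>\tau$. Let $\Omega_0$ be the set where there is no such index. These sets belong to $\mathcal P$ and partition $\mathbb R^r$.

Summing the consistency bounds, at most $3\nu D/16$ attributes in $S$ have $w_d\notin\Omega_0$. Hence $\widehat\Pr[w\in\Omega_0]\ge5\nu/16$, and (12) gives $\Pr[w\in\Omega_0]\ge\nu/4$.

The function $\max_i\langle\theta^{(i)},w\rangle$ is $K$-Lipschitz, and it is at most $\tau$ on $\Omega_0$. By Gaussian concentration, its mean is at most
$$\tau+K\sqrt{2\log(4/\nu)}=O\big(\sqrt{\log(2/\nu)}\big).$$
By Sudakov's inequality, its mean is $\Omega(\varepsilon\sqrt{\log\ell})$. For large enough $C$, these bounds contradict each other. ∎

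### A.8 Theorems 6.1 and 6.2

In both proofs, partition $[N]$ in advance into blocks whose sizes lie between $k$ and $2k-1$.

*Proof of Theorem 6.1.* Let $M_0$ suppress an attribute on a block exactly when the block disagrees on it. The anonymizer outputs $M_0(\mathbf X)$ if this table is minimal, and any minimal table otherwise.

Suppose $\mathbf X$ is separated, as defined in Section A.2. Consider any $k$-anonymous $\mathbf Y'$ with $\mathbf X\preceq\mathbf Y'\preceq M_0(\mathbf X)$. By separation, rows of $\mathbf Y'$ from different blocks cannot be equal. Each block has fewer than $2k$ rows, so it must form a single class of $\mathbf Y'$. This forces $\mathbf Y'=M_0(\mathbf X)$. The anonymizer therefore agrees with $M_0$ with high probability, and it suffices to analyze $M_0$.

Since $D=o(r)$, the standard bound on the singular values of a Gaussian matrix [19] gives $\|WW^\top/r-I\|=o(1)$ with high probability. Fix such a $W$ and the adversary's coins, leaving the latent vectors random. Let $\mathsf P$ be the resulting law of $\mathbf X$, and let $\mathsf Q$ be the uniform law on $\{1,2\}^{N\times D}$.

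Before thresholding, the records are independent with law $\mathsf N(0,WW^\top/r+\sigma^2I)$. The relative entropy of this law with respect to $\mathsf N(0,(1+\sigma^2)I)$ is $o(D)$. Thresholding the latter gives uniform bits. By data processing [5], $\mathrm{KL}(\mathsf P\|\mathsf Q)=o(ND)$.

Fix $\varepsilon>0$, and let $\mathcal E$ be the event that the advantage exceeds $\varepsilon$. Under $\mathsf Q$ and given the release, the patterns hidden in the suppressed block–attribute pairs are independent. Each is uniform among the nonconstant patterns. For a fixed matching, the score is therefore a sum of at most $ND$ independent symmetric terms, each bounded by $2k$.

Hoeffding's inequality and a union bound over the $N!=e^{o(ND)}$ matchings give $\mathsf Q(\mathcal E)\le e^{-\Omega(\varepsilon^2ND)}$. Applying data processing to the indicator of $\mathcal E$,
$$\mathsf P(\mathcal E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)+\log2}{\log(1/\mathsf Q(\mathcal E))}=o(1).\qquad∎$$

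*Proof of Theorem 6.2.* First suppose that the anonymizer is given the profiles. For a block and an attribute, let $g$ be the vector of the members' profile values. Using independent coins, the anonymizer acts as follows.

- If all members have value 1, it publishes 1 with probability $F(-g)$.
- If all members have value 2, it publishes 2 with probability $F(g)$.
- In every other case, it suppresses the attribute on that block.

The output is $k$-anonymous and generalizes $\mathbf X$.

Since $t=0$, all members have value 1 with probability $F(g)$, and all have value 2 with probability $F(-g)$. So each value is published with probability $F(g)F(-g)$. Given bounded latent vectors, this has expectation $\Omega(1)$, and the columns are independent. By Hoeffding's inequality and a union bound, with high probability every row keeps $\nu D$ cells, for some constant $\nu>0$.

Now fix the latent vectors and consider one column. Replace $w$ by $-w$, which preserves its law. This leaves each block's probability of publishing either value unchanged. It also turns the probability that a block has a given pattern and is suppressed into the same probability for the complementary pattern. The blocks are independent given $w$. Therefore the joint law of the published column and its hidden values is invariant under complementing all of the hidden values at once.

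Condition on the latent vectors, the release, the adversary's coins, and the hidden values of each column up to complementation. What remains is an independent fair choice for each column that has a suppressed cell.

For any guessed row and any true row, the score is thus a sum of at most $D$ independent fair signs. It exceeds $\varepsilon D$ with probability at most $e^{-\varepsilon^2D/2}$. By a union bound over the $N^2$ pairs of rows, for every fixed $\varepsilon>0$ the advantage is at most $\varepsilon$ with high probability.

Finally, the anonymizer does not need to be given the profiles. It can sample them from their conditional distribution given $\mathbf X$, and then proceed as above. This leaves the joint law of $(\mathbf X,\mathbf Y)$ unchanged, and both conclusions depend only on that law. ∎
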